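# ON THE UNIFORM SEMI-CONVERGENCE OF THE UPSS METHOD FOR NON-HERMITIAN SINGULAR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Miao and Zhang (2019) proved that the UPSS method is semi-convergent for consistent singular saddle point problems whose leading block has a positive definite Hermitian part $H$. We show that the semi-convergence is uniform. For all parameters giving semi-convergence, the $H$-norm error of the mean of two consecutive primal iterates is $O(k^{-1/4})$, relative to the initial error in an energy norm. The constant depends only on the size of the shift $\alpha P$ relative to $H$. It does not depend on the dimension, the rank or smallest nonzero singular value of the constraint block, or the skew-Hermitian part. For $P=H$ and scaled dual step at most $\sigma<2\alpha$, the worst-case relative error is $(\sigma/(32\pi k))^{1/4}+O(k^{-1/2})$. If, in addition, the skew-Hermitian part has relative norm at most $\gamma$, its exact order is $\min\{k^{-1/4},((1+\gamma)/k)^{1/2}\}$.

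**Keywords** Singular saddle point problem, UPSS method, uniform semi-convergence, worst-case rate.

**MSC(2010)** 65F10, 65F15.

## 1. Introduction

Mixed discretizations of incompressible flow, constrained least squares and many other problems [3] lead to linear systems

$$
\mathcal A\mathbf x=\begin{bmatrix}A&B\\-B^*&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\-g\end{bmatrix}=b, \tag{1.1}
$$

with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and $m\le n$. We write $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$, and allow $S=0$. Throughout, $H$ is positive definite and (1.1) is consistent. The problem is singular when $\operatorname{rank}B<m$. Since $\ker\mathcal A=\{0\}\times\ker B$, all solutions $\mathbf x_\star=(x_\star,y_\star)$ have the same first block.

Semi-convergence has been proved for many Uzawa-type methods, see for instance [4, 13, 15, 16]. The following method is due to Dou, Yang and Wu [7].

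**Method 1.1** (The UPSS method). *Let $P$ and $Q$ be Hermitian positive definite and let $\alpha,\tau>0$. From any $\mathbf x_0=(x_0,y_0)$, generate*

$$
\begin{cases}x_{k+1}=x_k+2(\alpha P+A)^{-1}(f-Ax_k-By_k),\\ y_{k+1}=y_k+\tau Q^{-1}(B^*x_{k+1}-g).\end{cases}\tag{1.2}
$$

Its iteration matrix is $\Gamma=I-M^{-1}\mathcal A$, where

$$
M=W+\tfrac12\mathcal A,\qquad W=\begin{bmatrix}\frac\alpha2P&-\frac12B\\-\frac12B^*&\frac1\tau Q\end{bmatrix}. \tag{1.3}
$$

Miao and Zhang [11] proved that (1.2) is semi-convergent for singular problems if

$$
\tau\,\lambda_{\max}(Q^{-1}B^*P^{-1}B)<2\alpha. \tag{1.4}
$$

Their Theorem 2.3 carries an extra Rayleigh quotient $p$ of $P$. It cancels when their estimate of $s$ is read as $s\le p\,\lambda_{\max}(Q^{-1}B^*P^{-1}B)$.

That theorem gives no bound on the error after $k$ steps. The pseudo-spectral radius does not supply a uniform one, because it can approach $1$ when $S$ grows or when a nonzero singular value of $B$ becomes small.

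In this paper we keep the hypothesis (1.4), which is also necessary, and strengthen the conclusion. With $\bar x_k=\frac12(x_k+x_{k+1})$ and $\nu=\alpha\lambda_{\max}(H^{-1}P)$, Theorem 2.1 gives

$$
\|\bar x_k-x_\star\|_H\le\sqrt2\,\Big(\frac{\nu}{k+1}\Big)^{1/4}\|\mathbf x_0-\mathbf x_\star\|_W .
$$

It also bounds the error of $x_k$ itself, in terms of the initial error and residual, and gives a faster rate when $S$ is bounded relative to $H$. For $P=H$, the choice used in the experiments of [11], Theorem 3.1 shows that both rates are of optimal order and finds the exact leading constant of the first.

The closest earlier work comes from operator splitting. By (1.3), $\Gamma$ is a reflected resolvent in the metric $W$. This is the metric in which He and Yuan [10] view the primal-dual method of [5] as a proximal point method, and UPSS corresponds to the extreme relaxation parameter $2$.

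For strongly convex minimization, Davis and Yin [6, Theorem 2.1] obtain the squared error $o(k^{-1/2})$ for relaxed Peaceman–Rachford splitting, provided that the relaxation stays away from this extreme. At the extreme, that theorem covers only the best iterate and the ergodic mean. We borrow their way of passing from a fixed-point residual to an error. Yang et al. [14] obtain residual rates at the extreme by adding Halpern anchoring, which changes the method.

Our starting point is that $\Gamma^2$ is an averaged operator with a constant depending only on $\nu$. Giselsson's results [8] imply such a property for reflected resolvents of strongly monotone operators, but $\mathcal A$ is not strongly monotone.

## 2. Uniform semi-convergence of the UPSS method

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|_2$, and $\|v\|_E=(v^*Ev)^{1/2}$. A bar denotes the mean of the terms $k$ and $k+1$ of a sequence. Fix a solution $\mathbf x_\star$ and put

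$$
\hat A=H^{-1/2}AH^{-1/2},\quad \hat P=H^{-1/2}PH^{-1/2},\quad K=\tau^{1/2}H^{-1/2}BQ^{-1/2},\quad G=\tfrac\alpha2\hat P-\tfrac14KK^*,
$$

$$
u_k=H^{1/2}(x_k-x_\star),\qquad s_k=\tau^{-1/2}Q^{1/2}(y_k-y_\star),\qquad p_k=s_k-\tfrac12K^*u_k .
$$

The Hermitian part of $\hat A$ is $I$, and $\|K\|_2^2=\tau\lambda_{\max}(Q^{-1}B^*H^{-1}B)$.

**Lemma 2.1.** *The iteration (1.2) is equivalent to*

$$
G(u_{k+1}-u_k)+\hat A\bar u_k+K\bar p_k=0,\qquad p_{k+1}-p_k=K^*\bar u_k. \tag{2.1}
$$

*The energy $\mathcal E_k=(\mathbf x_k-\mathbf x_\star)^*W(\mathbf x_k-\mathbf x_\star)$ satisfies*

$$
\mathcal E_k=u_k^*Gu_k+|p_k|^2,\qquad \mathcal E_k-\mathcal E_{k+1}=2|\bar u_k|^2. \tag{2.2}
$$

*Moreover, (1.4) is equivalent to $G>0$ and to $W>0$, and it is necessary for semi-convergence.*

**Proof.** In the new variables, (1.2) reads

$$
\tfrac\alpha2\hat P(u_{k+1}-u_k)+\hat A\bar u_k+Ks_k=0,\qquad s_{k+1}-s_k=K^*u_{k+1}.
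$$

The second equation means $p_{k+1}-p_k=K^*\bar u_k$, and it implies $s_k=\bar p_k-\frac14K^*(u_{k+1}-u_k)$. This gives (2.1).

Completing the square gives the first identity in (2.2). For the second, multiply the equations (2.1) by $2\bar u_k^*$ and $2\bar p_k^*$, add, and take real parts. Both $G>0$ and (1.4) say that $\tau BQ^{-1}B^*<2\alpha P$.

If $Gu=0$ for some $u\ne0$, then $(u_k,p_k)=(-1)^k(u,0)$ solves (2.1) and does not converge. If $u^*Gu<0$, start from $(u,0)$. Then $\mathcal E_k\le\mathcal E_0<0$ for all $k$, whereas the energy of any solution of (1.1) is nonnegative. ∎

From now on assume (1.4). Since $4G+KK^*=2\alpha\hat P\le2\nu I$, we have

$$
0<4G\le2\nu I,\qquad \|K\|_2^2\le2\nu,\qquad \|4G-KK^*\|_2\le2\nu. \tag{2.3}
$$

We identify an error vector with $z=(u,p)$ and use the inner product $\langle z,z'\rangle=u'^*Gu+p'^*p$. Its norm $\|\cdot\|$ is the $W$-norm, and operator norms are the induced ones. Define

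$$
N(u,p)=\tfrac12\big(G^{-1}(\hat Au+Kp),\,-K^*u\big),\qquad C(u,p)=u.
$$

Then

$$
\operatorname{Re}\langle Nz,z\rangle=\tfrac12|Cz|^2,\qquad 4\|Nz\|^2\le2\nu|CNz|^2+\|K\|_2^2\,|Cz|^2. \tag{2.4}
$$

By (2.1), $\Gamma=(I-N)(I+N)^{-1}$, and by (2.2), $\|\Gamma\|\le1$. We write $X=(I+N)^{-1}=\frac12(I+\Gamma)$, which is $M^{-1}W$ in the original variables.

**Definition 2.1.** The *$k$-step error factor* is $\vartheta_k=\max_{\|z\|=1}|CX\Gamma^kz|$. The method is *uniformly semi-convergent* on a family of problems if it is semi-convergent for each of them and the supremum of $\vartheta_k$ over the family tends to zero.

We have $\bar z_k=X\Gamma^kz_0$ and $z_k=X\Gamma^k(I+N)z_0$. Hence $\vartheta_k$ is the best constant in each of the inequalities

$$
\|\bar x_k-x_\star\|_H\le\vartheta_k\|\mathbf x_0-\mathbf x_\star\|_W,\qquad
\|x_k-x_\star\|_H\le\vartheta_k\|M(\mathbf x_0-\mathbf x_\star)\|_{W^{-1}}. \tag{2.5}
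$$

The last norm is at most $\|\mathbf x_0-\mathbf x_\star\|_W+\frac12\|b-\mathcal A\mathbf x_0\|_{W^{-1}}$. Also, $\vartheta_k$ is nonincreasing in $k$, and $\vartheta_k\le1$ by (2.2).

To estimate $\vartheta_k$ we need some facts about averaged operators. For an operator $T$ put $\delta_T(z)=\|z\|^2-\|Tz\|^2$. Part (i) below is classical (compare [2]). Part (ii) is a quantitative form of the known link between the numerical range and the Ritt property (compare [1]).

**Lemma 2.2.** *Let $T$ be a linear operator on a finite-dimensional Hilbert space, and let $\omega>0$. Suppose that $\|z-Tz\|^2\le\omega\,\delta_T(z)$ for all $z$. Then the following hold.*

(i) *$\|(I-T)T^k\|^2\le\omega/(k+1)$.*

(ii) *If also $|\operatorname{Im}\langle Tz,z\rangle|\le\eta\,\delta_T(z)$ for all $z$, then $\|(I-T)T^k\|\le\dfrac{(1+2\eta)(1+\omega)}{2(k+1)}$.*

(iii) *For $k\ge1$, $\delta_T(T^kz)\le\big(\frac12\sqrt{\omega/(\pi k)}+O(k^{-1})\big)\|z\|^2$, with an implied constant depending only on $\omega$.*

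**Proof.** Put $\mu=\omega/(1+\omega)$ and write $T=(1-\mu)I+\mu U$. Expansion gives

$$
\delta_T(z)=\mu\,\delta_U(z)+\omega^{-1}\|z-Tz\|^2. \tag{2.6}
$$

So the hypothesis is equivalent to $\|U\|\le1$, and the adjoint $T^\dagger$ satisfies it too.

(i) The numbers $\|(I-T)T^jz\|^2$ are nonincreasing in $j$, and their sum is at most $\omega\|z\|^2$.

(ii) Let $r(z)=\operatorname{Re}\langle(I-T)z,z\rangle=\frac12(\delta_T(z)+\|z-Tz\|^2)$. Then $\frac12\delta_T\le r\le\frac{1+\omega}2\delta_T$, and the same holds with $T^\dagger$ in place of $T$. The imaginary part of the form $\langle(I-T)z,z\rangle$ is bounded by $2\eta\,r(z)$. Treating the Hermitian and skew-Hermitian parts separately, we get

$$
|\langle(I-T)z,w\rangle|\le(1+2\eta)\sqrt{r(z)r(w)}.
$$

The Cauchy–Schwarz inequality and telescoping now give

$$
(k+1)|\langle(I-T)T^kz,w\rangle|\le\sum_{j=0}^k|\langle(I-T)T^jz,(T^\dagger)^{k-j}w\rangle|\le(1+2\eta)\tfrac{1+\omega}2\|z\|\|w\|.
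$$

(iii) Let $\beta_j=\binom kj\mu^j(1-\mu)^{k-j}$ for $0\le j\le k$, and $\beta_j=0$ otherwise. Then

$$
\Big|\sum_j\beta_je^{ij\theta}\Big|^2=\big(1-4\mu(1-\mu)\sin^2\tfrac\theta2\big)^k.
$$

Parseval's identity and Laplace's method yield

$$
\mu\sum_j\beta_j^2=\frac12\sqrt{\frac{\omega}{\pi k}}\,\big(1+O(k^{-1})\big),\qquad \sum_j(\beta_j-\beta_{j+1})^2=O(k^{-3/2}). \tag{2.7}
$$

Since $\delta_U^{1/2}$ is a seminorm and $T^k=\sum_j\beta_jU^j$,

$$
\delta_U(T^kz)\le\Big(\sum_j\beta_j^2\Big)\sum_{j=0}^k\delta_U(U^jz)\le\Big(\sum_j\beta_j^2\Big)\|z\|^2.
$$

Insert this and (i) into (2.6). ∎

The next lemma is where the saddle point structure enters. Let $\gamma$ be any upper bound for $\|H^{-1/2}SH^{-1/2}\|_2$.

**Lemma 2.3.** *Let $a,\sigma>0$ with $\sigma\ge\|K\|_2^2$. Put $c=2\nu/\sigma$, $q(s)=1+as+cs^2$ and $V=q(-N)q(N)^{-1}$. Then, for all $z$,*

$$
\|z-Vz\|^2\le\tfrac{a\sigma}2\,\delta_V(z),\qquad 2a\,|Cq(N)^{-1}z|^2\le\delta_V(z). \tag{2.8}
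$$

*Furthermore, $T=\Gamma^2$ satisfies*

$$
\|z-Tz\|^2\le2\nu\,\delta_T(z),\qquad|\operatorname{Im}\langle Tz,z\rangle|\le\tfrac{\gamma+\nu}2\,\delta_T(z). \tag{2.9}
$$

**Proof.** The zeros of $q$ have negative real parts, so $q(N)$ is invertible by (2.4). Write $z=q(N)v$. Again by (2.4),

$$
\delta_V(z)=4a\operatorname{Re}\langle Nv,v+cN^2v\rangle=2a\big(|Cv|^2+c|CNv|^2\big),
$$

$$
\|z-Vz\|^2=4a^2\|Nv\|^2\le a^2\sigma\big(|Cv|^2+c|CNv|^2\big).
$$

This proves (2.8). By (2.3) we may take $a=2$ and $\sigma=2\nu$. Then $V=\Gamma^2$, which gives the first part of (2.9).

With this choice, let $v=(u,p)$ and $w=Nv=(u',p')$. Then $\delta_T(z)=4(|u|^2+|u'|^2)$, $z-Tz=4w$ and $z+Tz=2(v+Nw)$. Taking the imaginary part of $\langle z-Tz,z+Tz\rangle$, we find

$$
\operatorname{Im}\langle Tz,z\rangle=4\operatorname{Im}\langle Nw,w\rangle-4\operatorname{Im}\langle Nv,v\rangle .
$$

The relations $Kp=2Gu'-\hat Au$ and $p'=-\frac12K^*u$ eliminate the second components:

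$$
\operatorname{Im}\langle Nv,v\rangle=2\operatorname{Im}(u^*Gu')-\tfrac12\operatorname{Im}(u^*\hat Au),
$$

$$
\operatorname{Im}\langle Nw,w\rangle=\tfrac12\operatorname{Im}(u'^*\hat Au')+\tfrac12\operatorname{Im}(u^*KK^*u').
$$

Therefore

$$
\operatorname{Im}\langle Tz,z\rangle=2\operatorname{Im}\big(u^*\hat Au+u'^*\hat Au'-u^*(4G-KK^*)u'\big).
$$

By (2.3), its modulus is at most $2(\gamma+\nu)(|u|^2+|u'|^2)$. ∎

**Theorem 2.1.** *Assume (1.4), let $B$ have any rank, and put*

$$
\varepsilon_k=\min\left\{2\sqrt{\frac{\nu}{k+1}},\ \frac{(1+2\nu)(1+\nu+\gamma)}{k+1}\right\}.
$$

*Then $\mathbf x_k$ converges to the solution nearest to $\mathbf x_0$ in the $W$-norm. For every $k\ge0$, the inequalities (2.5) hold with $\vartheta_k^2\le\varepsilon_k$, and*

$$
\big\|b-\tfrac14\mathcal A(\mathbf x_k+2\mathbf x_{k+1}+\mathbf x_{k+2})\big\|_{W^{-1}}\le\tfrac12\varepsilon_k\|\mathbf x_0-\mathbf x_\star\|_W. \tag{2.10}
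$$

*In particular, the method is uniformly semi-convergent on every family satisfying (1.4) on which $\nu$ is bounded.*

**Proof.** Apply Lemma 2.2 (i) and (ii) to $T=\Gamma^2$, with $\omega=2\nu$, $\eta=(\gamma+\nu)/2$ and exponent $\lfloor k/2\rfloor$. Since $2(\lfloor k/2\rfloor+1)\ge k+1$, we obtain

$$
\|(I-\Gamma^2)\Gamma^k\|\le\varepsilon_k. \tag{2.11}
$$

By (2.2),

$$
2|\bar u_k|^2\le\|z_k\|^2-\|z_{k+2}\|^2\le2\|z_0\|\,\|z_k-z_{k+2}\|\le2\varepsilon_k\|z_0\|^2,
$$

so $\vartheta_k^2\le\varepsilon_k$. By (1.3), the residual in (2.10) equals $\frac12W(\mathbf x_{k+2}-\mathbf x_k)$. Thus (2.10) also follows from (2.11).

Finally, (2.11) excludes unimodular eigenvalues other than $\pm1$, and $-1$ is excluded because $I+\Gamma=2X$ is invertible. As $\Gamma$ is a contraction, $\Gamma^k$ tends to the $W$-orthogonal projector onto $\ker(I-\Gamma)=\ker\mathcal A$. ∎

**Remark 2.1.** By continuity in $\tau$, the bound $\|\bar x_k-x_\star\|_H^2\le\varepsilon_k\|\mathbf x_0-\mathbf x_\star\|_W^2$ remains true when equality holds in (1.4), with $\|\cdot\|_W$ a seminorm. So $\bar x_k\to x_\star$ there, although the method is not semi-convergent.

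**Remark 2.2.** The form of (2.5) is natural. For $B=0$, $P=1$ and $A=1+it$, the ratio $|x_k-x_\star|/|x_0-x_\star|$ tends to $1$ as $t\to\infty$. Hence $x_k$ has no uniform rate in terms of the initial $W$-norm error alone. Letting a scalar $B\neq0$ tend to zero shows that $y_k$ has no uniform rate either.

To sharpen the constant, we use von Neumann's inequality for the contraction $\Gamma$, written in terms of $N$.

**Lemma 2.4** ([12]). *If $\psi$ is rational and bounded on $\operatorname{Re}s\ge0$, then $\|\psi(N)\|\le\sup_{\operatorname{Re}s\ge0}|\psi(s)|$.*

**Theorem 2.2.** *Let $\sigma,\chi>0$, and assume that*

$$
\tau\lambda_{\max}(Q^{-1}B^*H^{-1}B)\le\sigma,\qquad \tfrac\alpha2P-\tfrac\tau4BQ^{-1}B^*\ge\chi H.
$$

*Then, for $k\ge1$,*

$$
\vartheta_k\le\Big(\frac{\sigma}{32\pi k}\Big)^{1/4}+O(k^{-1/2}),
$$

*with an implied constant depending only on $\nu$, $\sigma$ and $\chi$.*

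**Proof.** Take $a=1$ in Lemma 2.3. By (2.8) and Lemma 2.2 (iii) with $\omega=\sigma/2$,

$$
|Cq(N)^{-1}V^kz|^2\le\tfrac12\delta_V(V^kz)\le\Big(\sqrt{\frac{\sigma}{32\pi k}}+O(k^{-1})\Big)\|z\|^2.
$$

Since $G\ge\chi I$, we have $|Cz|\le\chi^{-1/2}\|z\|$. It therefore suffices to prove

$$
\|X\Gamma^k-q(N)^{-1}V^k\|=O(k^{-1/2}). \tag{2.12}
$$

All operators below are rational functions of $N$, so they commute. Let $F=N(I+N)^{-2}=\frac14(I-\Gamma^2)$. Direct calculation gives $X-X^3=F(I+X)$ and

$$
F=(I-V)\psi_1(N),\qquad X^3(V-\Gamma)=F^3\psi_2(N),\qquad X^3-q(N)^{-1}=F\psi_3(N),
$$

where

$$
\psi_1(s)=\frac{q(s)}{2(1+s)^2},\qquad\psi_2(s)=\frac{2c(1+s)^2}{q(s)},\qquad\psi_3(s)=\frac{q(s)-(1+s)^3}{s(1+s)q(s)}.
$$

The singularity of $\psi_3$ at $0$ is removable, and all three functions are bounded on $\operatorname{Re}s\ge0$. By Lemma 2.4, the norms $\|\psi_i(N)\|$ are bounded in terms of $c$.

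By (2.11) and Lemma 2.2 (i), $\|F\Gamma^j\|$ and $\|FV^j\|$ are $O((j+1)^{-1/2})$. Splitting $j$ into three nearly equal parts shows that $\|F^3\Gamma^j\|$ and $\|F^3V^j\|$ are $O((j+1)^{-3/2})$. Now

$$
X\Gamma^k-q(N)^{-1}V^k=(I+X)F\Gamma^k-\psi_2(N)\sum_{j=0}^{k-1}F^3V^j\Gamma^{k-1-j}+\psi_3(N)FV^k.
$$

In each term of the sum, one of the two exponents is at least $(k-1)/2$, and the other factor is a contraction. Each term is therefore $O(k^{-3/2})$, and (2.12) follows. ∎

## 3. Sharpness results

In this section two examples show that the rates of Section 2 are attained. They are treated analytically, and no numerical experiments are reported.

Fix $\alpha>0$ and $0<\sigma<2\alpha$. For $\gamma\in[0,\infty]$, let $E_k(\gamma)$ be the supremum of $\vartheta_k$ over all consistent singular problems (1.1), of any size, and all $Q$ and $\tau$, subject to

$$
P=H,\qquad\tau\lambda_{\max}(Q^{-1}B^*H^{-1}B)\le\sigma,\qquad\|H^{-1/2}SH^{-1/2}\|_2\le\gamma. \tag{3.1}
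$$

Implied constants in this section depend only on $\alpha$ and $\sigma$. The following lemma turns a suitable contraction into a saddle point problem. For such auxiliary matrices, $\delta$ is formed with the Euclidean norm.

**Lemma 3.1.** *Let $R$ be a square matrix with $\|R\|_2<1$ such that, for all $p\ne0$,*

$$
|p-Rp|^2\le\tfrac\sigma2\,\delta_R(p),\qquad2|\operatorname{Im}(p^*Rp)|\le\gamma\,\delta_R(p). \tag{3.2}
$$

*Then, for every unit vector $w$,*

$$
E_k(\gamma)\ge\sqrt{\tfrac12\delta_R(R^kw)}-\alpha(1+\alpha)|w-Rw|.
$$

**Proof.** Put $N_0=(I-R)(I+R)^{-1}$, which is invertible. For $v=(I+R)p$ we have

$$
N_0v=p-Rp,\qquad v^*N_0v=\delta_R(p)-2i\operatorname{Im}(p^*Rp).
$$

So (3.2) shows that $\|N_0\|_2\le\sigma/2$, that the Hermitian part $Z$ of $N_0^{-1}$ satisfies $Z\ge(2/\sigma)I$, and that $|\operatorname{Im}(v^*N_0^{-1}v)|\le\gamma\,v^*Zv$ for all $v\ne0$. Define

$$
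\hat A=Z^{-1/2}N_0^{-1}Z^{-1/2},\qquad K=\sqrt2\,Z^{-1/2}.
$$

Then $\hat A$ has Hermitian part $I$, its skew-Hermitian part has norm at most $\gamma$, and

$$
\|K\|_2^2\le\sigma,\qquad\tfrac12K^*\hat A^{-1}K=N_0. \tag{3.3}
$$

The problem with $A=\operatorname{diag}(\hat A,1)$, $B=\tau^{-1/2}\operatorname{diag}(K,0)$, $P=I$, $Q=I$ and $b=0$ is singular and satisfies (3.1). We start the two added coordinates at zero and omit them. Note that $0<G\le\frac\alpha2I$.

Let $\tilde p_j=R^jw$, $\tilde u_j=-\hat A^{-1}K\tilde p_j$ and $\rho=|N_0w|$. By (3.3), $|\hat A^{-1}Kv|^2=2\operatorname{Re}(v^*N_0v)$ for every $v$. Consequently

$$
|\tilde u_0|^2\le2\rho,\qquad\big|\tfrac12(\tilde u_k+\tilde u_{k+1})\big|^2=\tfrac12\delta_R(R^kw),
$$

$$
\sum_{j\ge0}|\tilde u_{j+1}-\tilde u_j|^2=2\sum_{j\ge0}\delta_R(R^jN_0w)\le2\rho^2.
$$

Also by (3.3), the sequence $\tilde z_j=(\tilde u_j,\tilde p_j)$ satisfies (2.1) with the term containing $G$ deleted.

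Run the UPSS method from $z_0=\tilde z_0$. The difference $d_j=z_j-\tilde z_j$ satisfies (2.1) with the right-hand side $h_j=-G(\tilde u_{j+1}-\tilde u_j)$ in the first equation. The calculation that gave (2.2) now gives

$$
\|d_{j+1}\|^2-\|d_j\|^2=-2|C\bar d_j|^2+2\operatorname{Re}(h_j^*C\bar d_j)\le-|C\bar d_j|^2+|h_j|^2.
$$

Since $d_0=0$, summation yields $|C\bar d_k|^2\le\sum_j|h_j|^2\le\alpha^2\rho^2$. Moreover, $\|z_0\|^2\le1+\alpha\rho$ and $E_k(\gamma)\le1$. Hence

$$
\sqrt{\tfrac12\delta_R(R^kw)}-\alpha\rho\le|\bar u_k|\le E_k(\gamma)\|z_0\|\le E_k(\gamma)+\alpha\rho.
$$

Finally, $(I+R)^{-1}=\frac12(I+N_0)$ gives $2\rho\le(1+\alpha)|w-Rw|$. ∎

**Example 3.1.** Let $\omega=\sigma/2$ and $\mu=\omega/(1+\omega)$. On $\mathbb C^{k+1}$ define

$$
U(\xi_0,\dots,\xi_k)=(\xi_1,\dots,\xi_k,0),\qquad R=(1-\mu)I+\mu U.
$$

By (2.6), $\delta_R(\xi)=\mu|\xi_0|^2+\omega^{-1}|\xi-R\xi|^2$. This is positive for $\xi\ne0$, so Lemma 3.1 applies with $\gamma=\infty$.

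Take $w=\beta/|\beta|$, where $\beta=(\beta_0,\dots,\beta_k)$ is the binomial vector in (2.7). The leading entry of $R^kw$ is $|\beta|$, so $\delta_R(R^kw)\ge\mu|\beta|^2$. By (2.7), $|w-Rw|=O(k^{-1/2})$ and

$$
E_k(\infty)\ge\Big(\frac{\sigma}{32\pi k}\Big)^{1/4}-O(k^{-1/2}). \tag{3.4}
$$

**Example 3.2.** Let $k\ge1$ and $J=k+1$, and let $L$ be an integer with $1\le L\le J$. With indices $|l|<L$, define

$$
\Omega=\operatorname{diag}(e^{2\pi il/J}),\qquad v_l=\frac{\sqrt{L-|l|}}L,\qquad\epsilon=\frac L{2J},
$$

$$
Y=(I-\epsilon vv^*)\Omega,\qquad R=(1-J^{-1})Y^*,\qquad w=\Omega^kv.
$$

Then $|v|=1$, and the numbers $\phi_j=v^*\Omega^jv$ are values of a Fejér kernel:

$$
\phi_j=\Big|\frac1L\sum_{l=0}^{L-1}e^{2\pi ijl/J}\Big|^2\ge0,\qquad\sum_{j=0}^{k}\phi_j=\frac JL.
$$

Since $Y$ is a contraction and $Y^kv-\Omega^kv=-\epsilon\sum_{j=1}^k\phi_jY^{k-j}v$, we have $|Y^kv-w|\le\frac12$. Thus

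$$
|v^*R^kw|=(1-J^{-1})^k\,|(Y^kv)^*w|\ge\frac1{2e}.
$$

The definition of $R$ and the bound $\|\Omega-I\|_2\le2\pi(L-1)/J$ give

$$
\delta_R(p)\ge\max\Big\{\frac{|p|^2}J,\ \epsilon|v^*p|^2\Big\},\qquad\|I-R\|_2\le\frac{7L}J,\qquad|\operatorname{Im}(p^*Rp)|\le\frac{2\pi(L-1)}J|p|^2.
$$

So (3.2) holds whenever $98L^2\le\sigma J$ and $4\pi(L-1)\le\gamma$. In that case Lemma 3.1 yields

$$
E_k(\gamma)\ge\frac1{4e}\sqrt{\frac LJ}-7\alpha(1+\alpha)\frac LJ. \tag{3.5}
$$

**Theorem 3.1.** *Let $0<\sigma<2\alpha$. For the class (3.1), the following statements hold.*

(i) *As $k\to\infty$,*

$$
E_k(\infty)=\Big(\frac{\sigma}{32\pi k}\Big)^{1/4}+O(k^{-1/2}).
$$

(ii) *There are $c_1,c_2>0$, depending only on $\alpha$ and $\sigma$, such that for all $k\ge1$ and all $\gamma\in[0,\infty]$,*

$$
c_1\min\Big\{k^{-1/4},\sqrt{\tfrac{1+\gamma}k}\Big\}\le E_k(\gamma)\le c_2\min\Big\{k^{-1/4},\sqrt{\tfrac{1+\gamma}k}\Big\}.
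$$

**Proof.** For $P=H$ we have $\nu=\alpha$, and Theorem 2.2 applies with $\chi=(2\alpha-\sigma)/4$. Together with (3.4), this proves (i).

The upper bound in (ii) follows from Theorem 2.1. For the lower bound, use Example 3.2 with

$$
L=\min\Big\{1+\Big\lfloor\frac\gamma{4\pi}\Big\rfloor,\ \Big\lfloor\sqrt{\frac{\sigma J}{98}}\Big\rfloor\Big\}.
$$

Here $L/J\le\sqrt{\sigma/(98J)}$. So there is $k_0=k_0(\alpha,\sigma)$ such that, for $k\ge k_0$, we have $1\le L\le J$ and the second term of (3.5) is at most half of the first. For these $k$, the integer $L$ is at least a constant multiple of $\min\{1+\gamma,\sqrt k\}$, which gives the claim.

For $k<k_0$, monotonicity gives $E_k(\gamma)\ge E_{k_0}(\gamma)$. The latter is bounded below independently of $\gamma$, so it suffices to decrease $c_1$. ∎

**Remark 3.1.** Statement (i) remains true if all nonzero singular values of $K$ are required to equal $\sqrt\sigma$. This is the case in which $Q$ preconditions $B^*H^{-1}B$ perfectly.

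Indeed, in the proof of Lemma 3.1 the matrix $U_0=I-(4/\sigma)N_0$ is a contraction. It is therefore the leading block of a unitary matrix $\mathcal U$ of twice its order [9]. The polynomial $\det(I-\mathcal U\operatorname{diag}(I,\zeta I))$ is nonzero at $\zeta=0$, and hence at some $\zeta$ with $|\zeta|=1$. For this $\zeta$ put

$$
\hat A=2\big(I-\mathcal U\operatorname{diag}(I,\zeta I)\big)^{-1},\qquad K=\sqrt\sigma\begin{bmatrix}I\\0\end{bmatrix}.
$$

Then $\hat A$ has Hermitian part $I$ and (3.3) holds. When $\gamma=\infty$, the rest of that proof uses nothing else.

**Remark 3.2.** The exponent $1/4$ cannot be detected one eigenvector at a time, as in the analysis of [11]. If $\Gamma z_0=\lambda z_0$, then (2.2) gives

$$
2|\bar u_k|^2=|\lambda|^{2k}(1-|\lambda|^2)\|z_0\|^2\le\frac{\|z_0\|^2}{k+1}.
$$

Every eigenvector thus has the rate $k^{-1/2}$ for every $S$. The slower worst case is caused by the non-normality of $\Gamma$.

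In summary, for $P=H$ and fixed $\sigma<2\alpha$, the worst-case error factor has order $k^{-1/4}$ until $k$ is about $(1+\gamma)^2$, and order $((1+\gamma)/k)^{1/2}$ afterwards. The best constant for finite $\gamma$ is not determined here.
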